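# Post Selection Shrinkage Estimation with a Risk Guarantee in Every Direction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Post selection shrinkage estimates the coefficients of strong covariates by moving a full fit, which includes weak covariates, toward the fit that omits them. We ask how much this can gain when the weak signals are negligible, if no linear combination of the strong coefficients may ever have more than $1+H$ times the risk of the full fit. The answer covers all estimators and has sharp constants. It depends on the design only through the canonical correlations $\rho_j$ between the two groups of covariates. For moderate $H$, the largest reduction of total risk is asymptotically $2e^{1/4}H^{1/2}\|\rho\|_{4/3}$. With $k$ correlations of constant size this has order $k^{3/4}$, whereas Stein weights reach at most order $k^{1/2}$. We also find the least $H$ at which a prescribed fraction of the submodel's advantage can be kept in every direction. For a fixed fraction it has order $\|\rho\|_4^2$, and it is attained by a logistic weight that still dominates the full fit in total risk.

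*Keywords:* Asymptotic risk; Canonical correlation; Constrained risk inequality; Post selection; Shrinkage estimation; Weak signals.

## 1 Introduction

Consider the linear model
$$
y=X_1\beta_1+X_2\beta_2+X_3\beta_3+\varepsilon ,
$$
with $p_1$ strong covariates, $p_2$ weak covariates, and $p_3$ covariates without effect. The last number may far exceed the sample size $n$. A Lasso-type selector tends to keep only the first group. Least squares on that group is biased by the weak signals, while including the second group raises the variance.

Gao, Ahmed and Feng (2017), GAF below, proposed a compromise. Their positive shrinkage estimator (PSE) of $\beta_1$ joins the two fits with a Stein weight. They assess it by the asymptotic distributional risk of an arbitrary linear combination $d'\beta_1$. According to their Corollary 3, the PSE improves on the full fit for every $d$ when the weak signals are small enough, and matches the submodel fit when they vanish and $p_2\to\infty$. Related Stein-type estimators are studied by Hansen (2016) and Yüzbaşı (2026).

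Allowing every $d$ is natural, since a reported vector will be used for contrasts and predictions that are not known in advance. It is also demanding. In dimension $p$, one component of the James–Stein estimator can have risk about $p/4$ (Efron and Morris, 1972), and the PSE inherits this defect. Some harm is unavoidable, because the full fit is admissible for each fixed $d$. This leads to our question: *if the harm to every linear combination is bounded, how much can post selection shrinkage still gain, and which weight achieves it?*

Doing well at a submodel subject to a bound on the maximum risk is a problem of Hodges and Lehmann (1952). Bickel (1983, 1984), Brown and Low (1996) and Armstrong, Kline and Sun (2025) study such problems for a fixed target or loss. For a single $d$ the cost does not grow with the dimension, but the optimal rules for different $d$ need not come from one vector estimator. The limited translation rules of Efron and Morris (1972) protect the coordinates, but not all their combinations.

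The closest lower bound that we know is due to Derumigny and Schmidt-Hieber (2023). They show in a sequence model that small variance at the origin forces a large squared bias elsewhere. The order $\sqrt k$ in Theorem 3(ii) can be anticipated from their result and from the detection radius for a normal mean (Ingster and Suslina, 2003). To our knowledge, the trade-off itself, its constants and its dependence on the design have not been determined, even for a normal mean.

This paper makes three contributions.

1. We prove a finite-sample inequality between gain and harm for every estimator and every design, and give an explicit estimator that matches it asymptotically. After division by the canonical correlations, the attainable gains are described by an $\ell_4$ ball.
2. We find the least harm needed to keep a prescribed fraction of the submodel's advantage in every direction. For a fixed fraction, a logistic weight is asymptotically optimal.
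3. We show that Stein weights are suboptimal in order, whatever constant they use up to $p_2$.

Section 2 sets up the model and the criteria, and Section 3 constructs the estimators. Section 4 states the results, which are illustrated in Section 5 and discussed in Section 6. The proofs are in the Appendix.

## 2 Model description and basic notations

### 2.1 Candidate estimators

As in the risk analysis of GAF, we take the three groups as known. Our lower bounds then also apply to procedures that must select them. We assume:

- **(A1)** $\varepsilon\sim N(0,\sigma^2I_n)$, with $\sigma$ known.
- **(A2)** $\beta_3=0$, and $(X_1,X_2)$ is fixed and has full column rank.

Let $M_i$ be the projection onto the orthogonal complement of the columns of $X_i$. The restricted estimator is $\hat\beta_1^{RE}=(X_1'X_1)^{-1}X_1'y$. The full estimator $(\hat\beta_1^{FE},\hat\beta_2)$ is least squares on $(X_1,X_2)$. It plays the role of the weighted ridge estimator of GAF, which their risk analysis treats as asymptotically equivalent to it. Write
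$$
\Omega=\operatorname{Cov}(\hat\beta_1^{FE})=\sigma^2(X_1'M_2X_1)^{-1},\qquad T=\|M_1X_2\hat\beta_2\|^2/\sigma^2 .
$$
The Stein family is
$$
\hat\beta_1^{FE}-\min(1,c/T)\,(\hat\beta_1^{FE}-\hat\beta_1^{RE}),\qquad 0<c\le p_2, \tag{1}
$$
and the PSE is its member with $c=p_2-2$.

### 2.2 Canonical form

Let $1>\rho_1\ge\dots\ge\rho_k>0$ be the nonzero canonical correlations between $X_1$ and $X_2$, with $k\geq1$. The estimators $\hat\beta_1^{RE}$ and $\hat\beta_2$ are independent, and $\hat\beta_1^{FE}-\hat\beta_1^{RE}$ is linear in $\hat\beta_2$. The covariance of $\Omega^{-1/2}(\hat\beta_1^{FE}-\hat\beta_1^{RE})$ has nonzero eigenvalues $\rho_j^2$.

We standardize $\hat\beta_2$ and take a singular value decomposition. This gives an orthogonal matrix $O$ such that $O'\Omega^{-1/2}$ maps $\beta_1,\hat\beta_1^{RE},\hat\beta_1^{FE}$ to vectors $\mu,W,F$ with
$$
F=W+DZ,\qquad Z\sim N(\theta,I_{p_2}),\qquad W\sim N(\mu-D\theta,\ I-DD').
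$$
Here $W$ and $Z$ are independent, and $D$ is the $p_1\times p_2$ matrix with $\rho_1,\dots,\rho_k$ on its diagonal and zeros elsewhere. The vector $\theta$ is an invertible linear function of $\beta_2$, and $T=\|Z\|^2$. A reduction of this kind is used by Magnus and Durbin (1999).

Let $d_j$ be the direction with $d_j'\beta_1=\mu_j$, and put
$$
m=\sum_j\rho_j^2,\qquad \Lambda=\Big(\sum_j\rho_j^4\Big)^{1/2},\qquad K=\sum_j\rho_j^{4/3}.
$$

### 2.3 Harm and gain

For an estimator $\tilde\beta_1$ and $d\ne0$, define
$$
R_d(\beta_1,\beta_2)=\frac{E\{d'(\tilde\beta_1-\beta_1)\}^2}{d'\Omega d}.
$$
The asymptotic distributional risk of GAF is the limit of this ratio. The *total risk* is $\sum_{j\le p_1}R_{d_j}$, which equals $p_1$ for the full estimator. At $\beta_2=0$ the restricted estimator has risk $c_d\le1$, with $c_{d_j}=1-\rho_j^2$ for $j\le k$.

**Definition 1.** The *harm* of $\tilde\beta_1$ is $\sup_{d,\beta_1,\beta_2}R_d-1$. Its *gains* and *total gain* are
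$$
G_j=1-\sup_{\beta_1}R_{d_j}(\beta_1,0),\qquad G=p_1-\sup_{\beta_1}\sum_{j\le p_1}R_{d_j}(\beta_1,0).
$$
It *forgoes at most the fraction* $r$ if
$$
R_d(\beta_1,0)\le c_d+r(1-c_d)\quad\text{for all } d \text{ and }\beta_1 .
$$
The infimum of the harm over all such estimators is denoted by $H^*(r)$.

Thus the restricted estimator has $r=0$ and infinite harm, and the full estimator has $r=1$ and no harm.

## 3 Post selection shrinkage estimation strategy

Both of our estimators start from $F$, compute a weighted sum of the $Z_j^2$, and subtract a correction that decays rapidly in that sum.

### 3.1 Exponential weights

Call $u\in[0,1]^k$ a *profile* if $\sum_ju_j^4=1$, and write $\bar u=\max_ju_j$. For $\eta>0$, the exponential weight (EW) estimator replaces $F_j$, $j\le k$, by
$$
F_j-\eta\,u_jZ_j\,w(Z),\qquad w(Z)=e^{1/2}\prod_{i\le k}(1+2u_i^2)^{1/4}\exp\Big(-\frac12\sum_{i\le k}u_i^2Z_i^2\Big). \tag{2}
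$$
The other coordinates of $F$ are unchanged. The constant $\eta$ controls the harm, and $u$ distributes the gain among the directions.

### 3.2 Logistic weights

Let
$$
Q=\|DZ\|^2=(\hat\beta_1^{FE}-\hat\beta_1^{RE})'\Omega^{-1}(\hat\beta_1^{FE}-\hat\beta_1^{RE}),\qquad \xi=\frac{Q-m}{\sqrt2\,\Lambda},
$$
and $h_{\tau,b}(x)=1/(1+e^{\tau(x-b)})$. The logistic weight (LW) estimator is
$$
\hat\beta_1^{FE}-\max\Big\{h_{\tau,b}(\xi),\ \frac1{1+Q}\Big\}(\hat\beta_1^{FE}-\hat\beta_1^{RE}). \tag{3}
$$

**Remark 1.** The first weight in (3) has the form of a smoothed AIC weight (Buckland, Burnham and Augustin, 1997). For fixed $\tau$, however, it changes over a range of $Q$ of order $\Lambda$, the null standard deviation. The second weight serves only to preserve dominance in total risk.

## 4 Asymptotic properties

All limits are along sequences of designs, and $a\sim b$ means $a/b\to1$.

### 4.1 The attainable gains

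The first two theorems are finite-sample statements under (A1) and (A2).

**Theorem 1.** *For every estimator with harm at most $H$ and every profile $u$,*
$$
\sum_{j\le k}\frac{u_j^3G_j}{\rho_j}\le 2e^{1/4}\big\{(1+\bar u^2)\sqrt H+4\bar u\big\}.
$$

**Theorem 2.** *The EW estimator has harm at most $e^{\bar u^2}\eta^2+3\eta\bar u$, and*
$$
G_j\ge\frac{2e^{1/4}}{1+\bar u^2}\,\eta\rho_ju_j-e\eta^2u_j^2,\qquad j\le k.
$$
*At every parameter value, its total risk is below $p_1$ by at least*
$$
\frac{2e^{1/4}}{1+\bar u^2}\,\eta\,e^{-\bar u^2\|\theta\|^2/2}\sum_j\rho_ju_j-3\eta\bar u-4\eta^2\sum_ju_j^2 .
$$

The two bounds match when the gain is spread over many directions.

**Corollary 1.** *Let $\gamma_1,\dots,\gamma_k\ge0$ be target gains, not all zero, and put $x_j=\gamma_j/\rho_j$. Suppose that $\max_j\gamma_j/\rho_j^2\to0$ and $\|x\|_\infty=o\{\min(\|x\|_4,\|x\|_4^2)\}$. Then the least harm among estimators with $G_j\ge\gamma_j$ for all $j\le k$ is*
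$$
(1+o(1))\,\frac{\|x\|_4^2}{4\sqrt e}.
$$

**Corollary 2.** *Suppose that $K\to\infty$, $HK^{1/2}\to\infty$ and $H^{1/2}\sum_j\rho_j^{2/3}=o(K^{5/4})$. Then the largest total gain among estimators with harm at most $H$ is*
$$
(1+o(1))\,2e^{1/4}H^{1/2}\,\|\rho\|_{4/3}.
$$
*An EW estimator attains this reduction of total risk uniformly over $\|\theta\|^2\le\Delta$, for any $\Delta=o(K^{1/2})$.*

If the $\rho_j$ are bounded away from zero, the conditions reduce to $k^{-1/2}\ll H\ll k^{1/2}$. For example, one can guarantee that no linear combination ever loses more than one percent and still lower the total risk by order $k^{3/4}$.

### 4.2 The price of approaching the restricted estimator

Let $\zeta\sim N(0,1)$. For $0<r<1$, consider the following equations in $(\tau,b)\in(0,\infty)\times\mathbb R$, where $h=h_{\tau,b}(\zeta)$:
$$
E(1-h)^2=r,\qquad 2\tau^2E\{h(1-h)^2\}=E\{h(1-h)\}. \tag{4}
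$$

**Theorem 3.** *Suppose that $\Lambda\to\infty$.*

*(i) If $r\to1$ and $(1-r)\Lambda\to\infty$, then $H^*(r)\sim(1-r)^2\Lambda/(4\sqrt e)$.*

*(ii) If $r\in(0,1)$ is fixed, then (4) has a solution, and for any solution*
$$
H^*(r)\sim\sqrt2\,\lambda\,\Lambda,\qquad \lambda=\tau e^{\tau b-\tau^2/2}E\{h(1-h)\}.
$$

*(iii) If $r\to0$ and $\log(1/r)=o(\Lambda^2)$, then $H^*(r)\sim2\Lambda\sqrt{\log(1/r)}$.*

*The value in (i) is attained by EW estimators. The values in (ii) and (iii) are attained by LW estimators which, for large $n$, have smaller total risk than the full estimator at every parameter value.*

The number $p_2$ does not appear in these formulas. The harm of Stein weights does depend on it.

**Proposition 1.** *As $p_2\to\infty$, estimator (1) has harm at least $(1-o(1))\rho_1^2c^2/(4p_2)$ and total gain at most $2cm/p_2$. The PSE forgoes a fraction $r\sim1/p_2$.*

Since $m\le k\rho_1^2$ and $k\le p_2$, a Stein weight with harm at most $H$ has total gain at most $(4+o(1))\sqrt{Hk}$. Under the conditions of Corollary 2, with correlations bounded away from zero, this falls short by a factor of order at least $k^{1/4}$.

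For the PSE itself, suppose that $\log p_2=o(\Lambda^2)$. Its harm is at least about $\rho_1^2p_2/4$. An LW estimator that forgoes no larger a fraction has harm
$$
(2+o(1))\,\Lambda\sqrt{\log p_2}\ \le\ (2+o(1))\,\rho_1^2\sqrt{k\log p_2}.
$$

**Remark 2.** The proofs also apply with $D=I_k$, $W=0$ and $\mu=\theta$, which is the problem of estimating a $k$-variate normal mean. Suppose that $k^{-1/2}\ll H\ll k^{1/2}$ and that every unit linear combination must have mean squared error at most $1+H$. Then the smallest total risk at the origin is $k-(2e^{1/4}+o(1))H^{1/2}k^{3/4}$.

## 5 Numerical examples

The following values are computed from the formulas above.

*Example 1.* By symmetry, $(\tau,b)=(1,0)$ solves the second equation in (4). Here $E\{h(1-h)\}\approx0.2066$ and $r\approx0.293$. The standard logistic weight $1/(1+e^{\xi})$ therefore keeps about 71 percent of the submodel's advantage in every direction. Its harm is asymptotically about $0.177\Lambda$, and no estimator keeps that fraction at a smaller asymptotic cost.

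*Example 2.* In the normal mean problem with $k=10^4$, take $u_j=0.1$ and $\eta=1$. Theorem 2 guarantees harm at most $1.32$ and total gain at least $2270$. At this harm, the leading term $4\sqrt{Hk}$ of the bound for Stein weights is about $460$.

## 6 Conclusion and discussions

We have determined the asymptotic trade-off between efficiency at a selected submodel and the worst risk of a linear combination. The optimal weights differ from Stein weights in how quickly they switch off. With $k$ equal canonical correlations and $p_2=k$, the weak signals become detectable once $\|\theta\|^2$ exceeds order $\sqrt k$. The optimal weights react on this scale. Stein weights keep shrinking until $\|\theta\|^2$ has order $k$, and the resulting bias lies in a single direction.

Our constructions assume a known variance and a known partition of the covariates. The constants are shown to be sharp only when many canonical correlations contribute, and Corollary 2 does not cover $H=O(K^{-1/2})$. It would be useful to know how the constants change when the variance is estimated.

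## Appendix

We first consider estimators of $\mu$ of the form $F-g(Z)$. For a unit vector $a$, the risk for $a'\mu$ does not depend on $\mu$ and equals
$$
1+E_\theta(a'g)^2-2E_\theta\{a'D(Z-\theta)\,a'g\}. \tag{5}
$$
If the harm is at most $H$, homogeneity and Minkowski's inequality give, for all $a$ and $\theta$,
$$
E_\theta(a'g)^2-2E_\theta\{a'D(Z-\theta)\,a'g\}\le H\|a\|^2,\qquad E_\theta(a'g)^2\le(1+\sqrt{1+H})^2\|a\|^2. \tag{6}
$$

**Lemma 1.** *Let $\tilde\beta_1$ have finite harm and let $\epsilon>0$. There are a function $g$ and, for each $\beta_2$, a distribution for $\beta_1$ with the following property. For every $d$, the risk of $F-g(Z)$ exceeds the average of $R_d(\beta_1,\beta_2)$ under this distribution by at most $\epsilon$.*

*Proof.* Fix $\theta$ and let $\nu=\mu-D\theta$ have the law $N(0,\omega^2I)$. The data consist of $W$, $Z$ and an independent ancillary residual. Write $\tilde\mu$ for the estimator in canonical coordinates, and put $\psi=\tilde\mu-E(\nu\mid W)$. Since $\nu-E(\nu\mid W)$ is independent of the data, the averaged mean squared error matrix is
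$$
\operatorname{Cov}(\nu\mid W)+E(\psi-D\theta)(\psi-D\theta)'.
$$
The marginal law of $W$ is free of $\theta$, so $\bar\psi(Z)=E(\psi\mid Z)$ is a statistic. Replacing $\psi$ by $\bar\psi$ lowers the second matrix in the positive semidefinite order.

The estimator $W+\bar\psi(Z)$ has mean squared error matrix $I-DD'+E(\bar\psi-D\theta)(\bar\psi-D\theta)'$. Moreover $\operatorname{Cov}(\nu\mid W)\to I-DD'$ as $\omega\to\infty$. Take $\omega$ large and $g=DZ-\bar\psi$. $\square$

**Lemma 2.** *If $F-g(Z)$ has harm at most $H$, then $|E_\theta a'g|\le\sqrt H\|a\|$ for all $a$ and $\theta$.*

*Proof.* We use the argument of Hodges and Lehmann (1951). Let $\|a\|=1$ and $f(s)=E_{\theta+sD'a}(a'g)$. Differentiating under the integral and using (6) gives $f^2-2f'\le H$. If $f(0)>\sqrt H$, this forces $f$ to blow up at a finite positive $s$. If $f(0)<-\sqrt H$, it forces a blow-up at a finite negative $s$. Both are impossible. $\square$

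**A prior with a random direction.** The lower bounds combine a Gaussian mixture, as in minimax testing, with a change of measure, as in Brown and Low (1996). The direction $a$ is chosen to depend on $\theta$.

For a profile $u$ and $\kappa>0$, put $t_j=\kappa u_j^2$ and $v_j=t_j/(1+t_j)$. For $j\le k$, draw $\theta_j\sim N(0,t_j)$ independently and set $a_j=u_j(1+t_j)\theta_j/\kappa$. All other coordinates of $\theta$ and $a$ are zero. Write $E_\Pi$ for the joint expectation and $E_0$ for the expectation at $\theta=0$.

Given $Z$, the $\theta_j$ are independent $N(v_jZ_j,v_j)$, so $E_\Pi(a_j\mid Z)=u_j^3Z_j$. With $S=\sum_{j\le k}u_j^3Z_jg_j(Z)$, Jensen's inequality and a direct calculation give
$$
E_\Pi S^2\le E_\Pi(a'g)^2,\qquad E_\Pi\|a\|^2\le(1+\kappa\bar u^2)^2/\kappa . \tag{7}
$$
The log likelihood ratio of the marginal law of $Z$ to its law at $\theta=0$ is
$$
\ell=\frac12\sum_{j\le k}\{v_jZ_j^2-\log(1+t_j)\}.
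$$

**Proof of Theorem 1**

By Lemma 1, with $\epsilon\to0$, it suffices to treat $F-g(Z)$. Take $\kappa=1$, and put $q_j=\rho_ju_j(1+t_j)$ and
$$
Y=a'D(Z-\theta)=\sum_{j\le k}q_j\theta_j(Z_j-\theta_j).
$$
The conditional normality of $\theta$ gives
$$
\bar Y:=E_\Pi(Y\mid Z)=\sum_j\rho_ju_j^3\Big(\frac{Z_j^2}{1+t_j}-1\Big),\qquad \operatorname{Cov}_\Pi(Y,\theta_j\mid Z)=q_j(1-2v_j)\,v_jZ_j .
$$
Note that $q_j(1-2v_j)=\rho_ju_j(1-t_j)\in[0,\bar u]$ and $v_jZ_j=E_\Pi(\theta_j\mid Z)$. Hence, with $\tilde a_j=\rho_ju_j(1-t_j)a_j$,
$$
E_\Pi(Y\,a'g)=E_\Pi(\bar YS)+E_\Pi(\tilde a'g).
$$
Put $z=(E_\Pi S^2)^{1/2}$, which is finite by (6) and (7). Since $E_\Pi\bar Y^2=2\sum_j\rho_j^2u_j^6\le2\bar u^2$, the first term is at most $\sqrt2\,\bar uz$. By Lemma 2 and (7), the second is at most $\bar u(1+\bar u^2)\sqrt H$.

Integrating the first inequality in (6) over the prior now yields
$$
z^2-2\sqrt2\,\bar uz\le(1+\bar u^2)^2H+2\bar u(1+\bar u^2)\sqrt H .
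$$
Completing the squares gives $z\le(1+\bar u^2)\sqrt H+4\bar u$.

Next,
$$
E_0e^{-\ell}=\prod_j\Big(1+\frac{t_j^2}{1+2t_j}\Big)^{1/2}\le e^{1/2}, \tag{8}
$$
so the Cauchy–Schwarz inequality gives $E_0S\le e^{1/4}z$. Finally, (5) gives $G_j\le2\rho_jE_0(Z_jg_j)$. Therefore $\sum_ju_j^3G_j/\rho_j\le2E_0S\le2e^{1/4}z$. $\square$

**Proof of Theorem 2**

Here $g_j=\eta u_jZ_jw(Z)$ for $j\le k$. Put $t_j=u_j^2$ and
$$
A_1=\sum_j\frac{t_j\theta_j^2}{1+t_j},\qquad A_2=\sum_j\frac{t_j\theta_j^2}{1+2t_j}.
$$
Gaussian integration gives $E_\theta w=w_0e^{-A_1/2}$ and $E_\theta w^2=e^{1-A_2}$. The constant $w_0$ is $e^{1/2}$ times the product in (8) raised to the power $-1/2$, so $e^{1/4}\le w_0\le e^{1/2}$.

Under the law tilted by $w^i$, $i=1,2$, the $Z_j$ are independent normal variables with mean $\theta_j/(1+it_j)$ and variance $1/(1+it_j)$. Using Stein's (1981) identity for the second formula, we obtain
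$$
E_\theta(a'g)^2=\eta^2e^{1-A_2}\Big[\Big(\sum_j\frac{u_ja_j\theta_j}{1+2t_j}\Big)^2+\sum_j\frac{t_ja_j^2}{1+2t_j}\Big], \tag{9}
$$
$$
E_\theta\{a'D(Z-\theta)a'g\}=\eta w_0e^{-A_1/2}\Big[\sum_j\frac{\rho_ju_ja_j^2}{1+t_j}-\Big(\sum_j\frac{\rho_jt_ja_j\theta_j}{1+t_j}\Big)\Big(\sum_j\frac{u_ja_j\theta_j}{1+t_j}\Big)\Big]. \tag{10}
$$
Let $\|a\|=1$. Then (9) is at most $\eta^2e^{1-A_2}(A_2+\bar u^2)\le\eta^2e^{\bar u^2}$. The bracket in (10) is at least $-\bar uA_1$, and $2w_0A_1e^{-A_1/2}\le4e^{-1/2}<3$. By (5), this proves the bound on the harm.

Taking $\theta=0$ and $a$ equal to the $j$th coordinate vector gives the bound on $G_j$.

For the last claim, sum over the coordinate vectors. The sum of (9) is at most $\eta^2(1+e\sum_jt_j)\le4\eta^2\sum_jt_j$, because $\sum_jt_j\ge1$. The sum of the brackets in (10) is at least $\sum_j\rho_ju_j/(1+\bar u^2)-\bar uA_1$. It remains to use $A_1\le\bar u^2\|\theta\|^2$. $\square$

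**Proof of Corollary 1**

Take $u=x/\|x\|_4$, so that $\bar u=o\{\min(1,\|x\|_4)\}$. If $G_j\ge\gamma_j$ for all $j$, the left side of Theorem 1 is at least $\|x\|_4$. This gives the lower bound.

Conversely, fix $\epsilon>0$ and apply Theorem 2 with $\eta=(1+\epsilon)\|x\|_4/(2e^{1/4})$. Uniformly in $j$,
$$
G_j\ge\gamma_j\Big\{\frac{1+\epsilon}{1+\bar u^2}-O\Big(\frac{\gamma_j}{\rho_j^2}\Big)\Big\},
$$
which is eventually at least $\gamma_j$. The harm is at most $(1+o(1))\eta^2$. Let $\epsilon\to0$. $\square$

**Proof of Corollary 2**

Take $u_j=\rho_j^{1/3}K^{-1/4}$. Then $u_j^3/\rho_j=K^{-3/4}$, $\sum_j\rho_ju_j=K^{3/4}$, and $\bar u\le K^{-1/4}=o\{\min(1,\sqrt H)\}$.

For $F-g(Z)$ we have $G=\sum_jG_j$, and (5) gives $G_j\le0$ for $j>k$. Theorem 1 therefore yields $G\le(2e^{1/4}+o(1))\sqrt HK^{3/4}$. Lemma 1 extends this to all estimators.

For attainment, apply Theorem 2 with $\eta=(1-\epsilon)\sqrt H$. The harm is eventually at most $H$, and $\bar u^2\Delta\to0$. Both $\eta\bar u$ and $\eta^2\sum_ju_j^2\le HK^{-1/2}\sum_j\rho_j^{2/3}$ are $o(\sqrt HK^{3/4})$. Let $\epsilon\to0$. $\square$

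**Proof of Theorem 3**

At $\beta_2=0$, sign symmetry makes the mean squared error matrices of the EW and LW estimators diagonal in canonical coordinates. For them, the forgone fraction need only be checked in the directions $d_j$. Part (i) is therefore Corollary 1 with $\gamma_j=(1-r)\rho_j^2$.

*Step 1: the equations (4).* For each $\tau>0$, the first equation has a unique root $b(\tau)$, which is continuous in $\tau$. Along this curve consider the ratio
$$
2\tau^2E\{h(1-h)^2\}/E\{h(1-h)\}.
$$
It is below 1 for $\tau\le2^{-1/2}$. As $\tau\to\infty$, $b(\tau)$ tends to the upper $r$-quantile of $\zeta$. The substitution $x\mapsto\tau(x-b)$ and dominated convergence then show that the ratio is $(1+o(1))\tau^2$. Hence (4) has a solution, and every solution has $\tau>2^{-1/2}$.

Fix a solution and let $\phi(s)=s\,Eh_{\tau,b}(\zeta+s)^2$ for $s>0$. The function $h_{\tau,b}^2$ is log-concave, and convolution preserves log-concavity (Prékopa, 1973). So $\phi$ is log-concave.

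Changing measure from $N(\tau,1)$ to $N(0,1)$ and using $he^{\tau(\zeta-b)}=1-h$, we find
$$
\phi(\tau)=\lambda,\qquad \phi'(\tau)=e^{\tau b-\tau^2/2}\big[E\{h(1-h)\}-2\tau^2E\{h(1-h)^2\}\big]=0 .
$$
Therefore
$$
\sup_{s>0}\ s\,Eh_{\tau,b}(\zeta+s)^2=\lambda. \tag{11}
$$

*Step 2: lower bounds.* Consider an estimator that forgoes at most $r$ and has finite harm. Lemma 1, with $\epsilon=r\rho_k^2/n$, gives an estimator $F-g(Z)$ whose harm $H$ is larger by at most $1/n$. Its function $\psi=DZ-g$ satisfies $E_0\psi_j^2\le r'\rho_j^2$ for $j\le k$, where $r'=r(1+1/n)$.

Use the prior above with $u_j=\rho_j\Lambda^{-1/2}$ and $\kappa=\sqrt2\,\tau$, where $\tau=o(\Lambda)$ will be specified. Then $\bar u^2\le1/\Lambda$ and $\kappa\bar u^2\to0$. Put
$$
J=\sum_ju_j^4Z_j^2,\qquad \hat h=\frac{S}{\Lambda^{1/2}J}.
$$
By Chebyshev's inequality, $J\to1$ in probability both at $\theta=0$ and under the prior.

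We have $J(1-\hat h)=\Lambda^{-1/2}\sum_ju_j^3Z_j\psi_j$. The Cauchy–Schwarz inequality gives $J(1-\hat h)^2\le\Lambda^{-1}\sum_ju_j^2\psi_j^2$. Together with (6) and (7), this yields
$$
E_0\{J(1-\hat h)^2\}\le r',\qquad \sqrt2\,\tau\Lambda\,E_\Pi(J^2\hat h^2)\le(1+o(1))(1+\sqrt{1+H})^2 . \tag{12}
$$

For (ii), take $(\tau,b)$ from (4) and put $\alpha=e^{\tau^2/2-\tau b}$. Since $\sum_jt_j^2=2\tau^2$ and $\max_jt_j\to0$, the central limit theorem gives $\ell\Rightarrow\tau\zeta-\tau^2/2$ at $\theta=0$. Pointwise minimization over $\hat h$ shows that
$$
J(1-\hat h)^2+\alpha e^\ell J^2\hat h^2\ge\frac{\alpha e^\ell J^2}{1+\alpha e^\ell J}.
$$
Take expectations at $\theta=0$ and apply Fatou's lemma:
$$
r+\alpha\liminf E_\Pi(J^2\hat h^2)\ge E(1-h)=r+E\{h(1-h)\}.
$$
Thus $\liminf E_\Pi(J^2\hat h^2)\ge\lambda/\tau$, and (12) gives $H\ge(1-o(1))\sqrt2\lambda\Lambda$.

For (iii), put $L=\log(1/r)$ and $\tau=(1-\epsilon)\sqrt{2L}$, with $0<\epsilon<1$ fixed. Under the prior, $\ell$ has mean at most $\tau^2/2$ and variance $\tau^2$. The event $B=\{\ell\le(1-\epsilon)L\}$ therefore has probability tending to one. By (12),
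$$
E_\Pi\{J(1-\hat h)^21_B\}\le e^{(1-\epsilon)L}r'\to0 .
$$
So $\hat h\to1$ in probability under the prior, and $\liminf E_\Pi(J^2\hat h^2)\ge1$. Now (12) gives $H\ge(1-\epsilon-o(1))\,2\Lambda\sqrt L$.

*Step 3: the harm of the LW estimator.* Let $\tilde h$ be the weight in (3), and put $s=\|D\theta\|^2/(\sqrt2\Lambda)$. Since $\|DZ\|/(1+Q)\le1/2$, Minkowski's inequality gives, for every $d$,
$$
R_d^{1/2}\le\frac52+\big\{\sqrt2\,\Lambda\,s\,E_\theta h_{\tau,b}(\xi)^2\big\}^{1/2}. \tag{13}
$$
We have $E_\theta\xi=s$ and $\operatorname{Var}_\theta\xi\le1+3s/\Lambda$. For $s>b$, splitting at $\xi=(s+b)/2$ and using Chebyshev's inequality gives
$$
E_\theta h_{\tau,b}(\xi)^2\le e^{-\tau(s-b)}+\frac{4(1+3s/\Lambda)}{(s-b)^2}. \tag{14}
$$
The forgone fraction is at most $\max_{j\le k}E_0[Z_j^2\{1-h_{\tau,b}(\xi)\}^2]$.

For (ii), use the parameters $(\tau,b+\epsilon)$, where $(\tau,b)$ solves (4) and $\epsilon>0$. At $\theta=0$ we have $\xi\Rightarrow\zeta$, and deleting the $j$th term changes $\xi$ by at most $|Z_j^2-1|/\Lambda$. The bound on the forgone fraction thus converges to $E\{1-h_{\tau,b+\epsilon}(\zeta)\}^2<r$.

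Along any sequence of parameters with $s$ convergent, $\xi-s\Rightarrow\zeta$. Along any sequence with $s\to\infty$, (14) shows that $sE_\theta h_{\tau,b+\epsilon}(\xi)^2\to0$. Since $h_{\tau,b+\epsilon}\le e^{\tau\epsilon}h_{\tau,b}$, (11) and (13) bound the harm by $(e^{2\tau\epsilon}+o(1))\sqrt2\lambda\Lambda$.

For (iii), use $\tau=b=(1+\epsilon)\sqrt{2L}$. We have $\{1-h_{\tau,b}(\xi)\}^2\le e^{\tau(\xi-b)}$. Because $\tau/\Lambda\to0$, the chi-square moment generating function gives, uniformly in $j$,
$$
E_0\{Z_j^2e^{\tau(\xi-b)}\}=\exp\{-(1+o(1))\tau^2/2\},
$$
which is eventually at most $r$.

If $s\le(1+\epsilon)b$, then $sE_\theta h_{\tau,b}(\xi)^2\le(1+\epsilon)b$. For larger $s$, this quantity tends to zero uniformly by (14). By (13), the harm is at most $\{(1+\epsilon)^2+o(1)\}\,2\Lambda\sqrt L$. In both cases, let $\epsilon\to0$ sufficiently slowly.

*Step 4: total risk.* Regard $\tilde h$ as a decreasing Lipschitz function of $Q$. By Stein's identity and $\sum_j\rho_j^4Z_j^2\le Q$, the total risk minus $p_1$ is
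$$
E\Big\{\tilde h^2Q-2m\tilde h-4\tilde h'\sum_j\rho_j^4Z_j^2\Big\}\le E\Big[\tilde h\Big\{\tilde hQ+4Q\frac{|\tilde h'|}{\tilde h}-2m\Big\}\Big].
$$
Where $\tilde h=1/(1+Q)$, the expression in braces is at most $5-2m$. This is negative for large $n$, since $m\ge\Lambda^2$.

The parameters in Step 3 satisfy $\tau>2^{-1/2}$ and $\tau+|b|=o(\Lambda)$. If $Q\ge3m/2$, then $\sqrt Q\ge\Lambda$ and $\xi\ge\sqrt Q/5$. For large $n$ it follows that $h_{\tau,b}(\xi)\le e^{-\tau\sqrt Q/6}<1/(1+Q)$.

The logistic weight is therefore active only when $Q<3m/2$. There the expression in braces is at most $\frac32m(1+3\tau/\Lambda)-2m$, which is also negative for large $n$. $\square$

**Proof of Proposition 1**

Here $g=\min(1,c/T)DZ$. Take $\theta=(\sqrt{p_2},0,\dots,0)'$. Then $T/p_2\to2$ and $Z_1/\sqrt{p_2}\to1$ in probability, so
$$
\sqrt{p_2}\,Z_1\min(1/c,1/T)\to1/2
$$
in probability. The square of this variable is at most $p_2/T$, whose mean is at most $p_2/(p_2-2)$. Hence $E_\theta g_1\sim\rho_1c/(2\sqrt{p_2})$, and Lemma 2 gives the bound on the harm.

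By (5), $G_j\le2\rho_j^2cE_0(Z_j^2/T)=2\rho_j^2c/p_2$ for $j\le k$, and $G_j=0$ otherwise. Summing gives the bound on $G$.

For the PSE, symmetry gives $r=E_0\{(T-c)_+^2/T\}/p_2$ with $c=p_2-2$. The integrand converges in law to $2\zeta_+^2$, which has mean 1. It is dominated by the uniformly integrable variable $(T-c)^2/c$. Hence $r\sim1/p_2$. $\square$
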